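# On groupoids representable by conjunctive operations on relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operation on relations is conjunctive if a conjunction of atomic formulas defines it. We ask which groupoids are isomorphic to groupoids of relations with a conjunctive operation when neither the operation nor the arity of the relations is fixed in advance. We characterize the finite partially ordered groupoids with this property by a series of quasi-identities. If such a groupoid has $m$ elements, relations of arity $6\log_2 m+O(\log\log m)$ on a two-element set suffice, while arity at least $\log_2 m$ may be necessary. For commutative groupoids the worst case is $\log_2 m+O(\log\log m)$. For partially ordered semigroups, finite or infinite, representability is equivalent to a single quasi-identity. One associative operation on ternary relations serves for all representable semigroups, and binary relations do not suffice.

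**Keywords:** algebra of relations, conjunctive operation, quasi-identity, groupoid, partially ordered semigroup, arity

## Introduction

The axiomatic theory of algebras of relations, developed by Tarski [1] and Schein [2], usually starts from given operations and seeks a description of the algebras that they produce. Conjunctive operations on binary relations have been studied in this way, one operation at a time (see, for example, [3]). There are 223 such operations with two arguments. Bredikhin et al. [4] sorted the associative ones into 23 clusters and gave axioms for 18 of them. They found that different clusters often yield the same class of semigroups.

These coincidences suggest looking for what all conjunctive operations have in common. The definition applies to relations of any arity, so we consider the following problems.

1. Which groupoids and partially ordered groupoids can be represented by relations with *some* conjunctive operation?
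2. How large must the arity of the relations be?
3. What do the answers become for semigroups?

We solve Problem 1 for finite groupoids. We determine the worst case in Problem 2 up to a constant factor, and asymptotically in the commutative case. For semigroups of any cardinality we obtain a criterion and the exact worst-case arity.

Our criterion has predecessors in other areas. With equality as the order, quasi-identity (2) below defines the rectangular groupoids studied by Boykett [5]. Its extension (3) is an algebraic form of the subtree exchange property, which characterizes the regular tree languages accepted by deterministic top-down automata [6–8]. Lemma 1 is the familiar subset construction for these automata. The polynomial test in Corollary 2 is a counterpart of the test of Maneth and Seidl [9].

The subset construction gives up to $2^m$ sets for a groupoid with $m$ elements, which leads only to a linear bound on the arity. The main part of our proof replaces these sets by polynomially many.

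## 1. Preliminary

Let $Rel_n(U)$ be the set of $n$-ary relations on $U$, and let $T_n$ be the set of all maps of $\{0,\dots,n-1\}$ into itself. For $\xi\in U^n$ and $f\in T_n$ put $\xi f=(\xi_{f(0)},\dots,\xi_{f(n-1)})$, so that $(\xi f)g=\xi(f\circ g)$. A *conjunctive operation* $\alpha$ is given by two nonempty sets $\Phi,\Psi\subseteq T_n$, which list the atoms of its formula:

$$\rho\,\alpha\,\sigma=\{\xi\in U^n:\ \xi f\in\rho\text{ for all }f\in\Phi,\ \ \xi f\in\sigma\text{ for all }f\in\Psi\}.\tag{1}$$

Following [4], we require every variable to occur in some atom. For $n=2$ these are the 223 operations mentioned above.

An *ordered groupoid* is a groupoid with a partial order for which multiplication is monotone in both arguments. A *representation* of a groupoid $A$ is an injective homomorphism $P:A\to(Rel_n(U),\alpha)$, for some $n$, $U$ and conjunctive $\alpha$. For an ordered groupoid we also require that $a\le b$ be equivalent to $P(a)\subseteq P(b)$.

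A groupoid or ordered groupoid is *conjunctive* if it has a representation. Its *arity* is the least possible $n$. We do not require $\alpha$ to be associative on all of $Rel_n(U)$ when $A$ is a semigroup.

For $c\in A$, the maps $x\mapsto xc$ and $x\mapsto cx$ are *elementary translations* of types $L$ and $R$, respectively. A *translation* is a composition $p=p_1\circ\dots\circ p_k$, $k\ge0$, of elementary translations. Its *type* is the word over $\{L,R\}$ formed by the types of $p_1,\dots,p_k$. For $E\subseteq A$ and a word $w$ put

$$E_w=\{a\in A:\ p(a)\in E\text{ for some translation }p\text{ of type }w\}.$$

Then $E_{vw}=(E_v)_w$. Also, $E_L$ is nonempty if and only if $E_R$ is.

Call $E$ *rectangular* if, for every translation $p$, the conditions $p(ab)\in E$ and $p(cd)\in E$ imply $p(ad)\in E$. Intersections of rectangular sets are rectangular, and so are their preimages under translations.

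In an ordered groupoid put $H^g=\{a:g\le a\}$. An *up-set* is a set that contains $H^g$ whenever it contains $g$. The intersection of an empty family of subsets of $A$ is understood to be $A$.

**Lemma 1.** *Let $E$ be rectangular. Then $ab\in E$ if and only if $a\in E_L$ and $b\in E_R$. For each translation $p$ of type $w$, the set $p^{-1}(E)$ is either empty or equal to $E_w$. In particular, $E_w$ is rectangular, and it is an up-set if $E$ is.*

*Proof.* If $ab'\in E$ and $a'b\in E$, then $ab\in E$. This gives the first assertion, and hence the second for elementary translations. The general case follows by induction, since $(p_1\circ p')^{-1}(E)=p'^{-1}(p_1^{-1}(E))$. ∎

## 2. Main results

We use the quasi-identity

$$(x\le ab\ \wedge\ x\le cd)\Rightarrow x\le ad,\tag{2}$$

which has number (11) in [4], and its extension to arbitrary translations $p$:

$$(x\le p(ab)\ \wedge\ x\le p(cd))\Rightarrow x\le p(ad).\tag{3}$$

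Condition (3) consists of one quasi-identity for each type. It says exactly that all the sets $H^g$ are rectangular.

Let $\beta(N)$ be the least $n\ge3$ such that $\binom{n-1}{\lfloor (n-1)/2\rfloor}\ge N$. By Stirling's formula,

$$\beta(N)=\log_2N+\tfrac12\log_2\log_2N+O(1).$$

**Theorem 1.** *For a finite ordered groupoid $A$ with $m\ge2$ elements, the following are equivalent.*

1. *$A$ is conjunctive.*
2. *$A$ satisfies (3).*
3. *$A$ has a representation by relations of arity $\beta(3m^6)$ on the set $\{0,1\}$.*

*If $A$ is commutative, then $3m^6$ can be replaced by $m(\lceil\log_2m\rceil+2)$.*

For a prime $q$, let $C_q=\mathbb Z_q\cup\{\theta\}$ be the commutative groupoid in which $i\cdot i=i-1$ for $i\in\mathbb Z_q$ and all other products equal $\theta$. Order it by making $\theta$ the least element and the other elements incomparable.

**Theorem 2.** *For every prime $q\ge5$, the groupoid $C_q$ is conjunctive and has arity exactly $\beta(q)$, both with and without its order.*

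Define an operation on ternary relations by

$$\rho\,\omega\,\sigma=\{(x,y,z):\ (x,y,y)\in\rho\ \wedge\ (y,y,z)\in\sigma\}.$$

**Theorem 3.** *The operation $\omega$ is associative. For an ordered semigroup $A$ of any cardinality, the following are equivalent.*

1. *$A$ is conjunctive.*
2. *$A$ satisfies (2).*
3. *$A$ has a representation by ternary relations with the operation $\omega$.*

*Hence every conjunctive semigroup has arity at most 3. The $2\times2$ rectangular band has arity exactly 3.*

**Corollary 1.** *Let $\nu(m)$ be the largest arity of a conjunctive groupoid with at most $m$ elements. For large $m$,*

$$\log_2m\le\nu(m)\le6\log_2m+O(\log\log m).$$

*The corresponding maximum over commutative groupoids is $\log_2m+O(\log\log m)$. The same estimates hold for ordered groupoids.*

**Corollary 2.** *A finite groupoid is conjunctive if and only if, for any two distinct elements, some rectangular set contains exactly one of them. This can be decided from the multiplication table in polynomial time.*

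**Corollary 3.** *The variety of semigroups generated by all conjunctive semigroups is defined by the identities $xyzt=xzyt$ and $xy^2z=xyz$.*

## 3. The proof

Steps 1–5 prove Theorem 1. Steps 6 and 7 prove Theorems 2 and 3.

### Step 1. Necessity

By (1), a conjunctive operation preserves the intersection of two relations in each argument. Hence so does every translation $p$ of $(Rel_n(U),\alpha)$. Formula (1) also gives $(\rho\,\alpha\,\sigma)\cap(\rho'\alpha\,\sigma')\subseteq\rho\,\alpha\,\sigma'$. Therefore

$$p(\rho\,\alpha\,\sigma)\cap p(\rho'\alpha\,\sigma')\subseteq p(\rho\,\alpha\,\sigma').$$

Thus every conjunctive ordered groupoid, finite or not, satisfies (3).

### Step 2. Construction of the relations

Call a family $\mathcal B$ of up-sets of $A$ *splitting* if it has the following two properties.

- Each $H^g$ is an intersection of members of $\mathcal B$.
- For each $B\in\mathcal B$ there are intersections $X,Y$ of members of $\mathcal B$ such that $ab\in B$ if and only if $a\in X$ and $b\in Y$.

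**Lemma 2.** *An ordered groupoid with a nonempty splitting family of at most $N$ sets has a representation by relations of arity $n=\beta(N)$ on $\{0,1\}$.*

*Proof.* Let $I,J$ range over the subsets of $\{1,\dots,n-1\}$ of size $\lfloor(n-1)/2\rfloor$. List the members of the family as $B^I$, with repetitions if necessary. Let $X^I,Y^I$ be the sets corresponding to $B^I$. For $\xi\in\{0,1\}^n$ and $a\in A$ put

$$s(\xi)=\{i:\xi_i\ne\xi_0\},\qquad E(\xi)=\bigcap_{I\subseteq s(\xi)}B^I,\qquad P(a)=\{\xi:a\in E(\xi)\}.$$

The sets $E(\xi)$ are up-sets, so $P$ is monotone. If $a\not\le b$, then some $B^I$ contains $a$ but not $b$. A tuple with $s(\xi)=I$ then lies in $P(a)\setminus P(b)$. Thus $P$ is an order embedding.

Choose $f_{IJ}\in T_n$ that maps $J$ bijectively onto $I$ and sends everything else to $0$. Then $s(\xi f_{IJ})\subseteq J$, with equality exactly when $I\subseteq s(\xi)$. Hence $E(\xi f_{IJ})$ equals $B^J$ if $I\subseteq s(\xi)$, and equals $A$ otherwise. For a constant map $f$ we have $E(\xi f)=A$.

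Let $\Phi$ consist of all constant maps and all $f_{IJ}$ with $X^I\subseteq B^J$. Define $\Psi$ in the same way using $Y^I$. The constant maps ensure that every variable occurs. We obtain

$$\bigcap_{f\in\Phi}E(\xi f)=\bigcap_{I\subseteq s(\xi)}X^I,\qquad \bigcap_{f\in\Psi}E(\xi f)=\bigcap_{I\subseteq s(\xi)}Y^I.$$

So $\xi\in P(a)\,\alpha\,P(b)$ if and only if $ab\in B^I$ for all $I\subseteq s(\xi)$. This means that $P(a)\,\alpha\,P(b)=P(ab)$. ∎

### Step 3. Approximation by the sets $H^g$

In Steps 3–5, $A$ has $m\ge2$ elements and satisfies (3). Let $\mathcal X$ consist of $\varnothing$ and all sets $H^g_w=(H^g)_w$. By Lemma 1, its members are rectangular up-sets and it is a splitting family.

Two words are *incomparable* if neither is a prefix of the other. An *antichain* is a set of pairwise incomparable words. For an up-set $E$ and $g\in E$ put

$$D(E,g)=\{w:\ E_w\ne H^g_w\}.$$

This set of words is closed under taking prefixes. Note that $H^g_w\subseteq E_w$ for every $w$.

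**Lemma 3.** *Every nonempty rectangular up-set $E$ has an element $g$ such that $D(E,g)$ contains no antichain of $m$ words.*

*Proof.* We first prove a claim about any nonempty rectangular set $E$. If $w_1,\dots,w_k$ are pairwise incomparable and $y_i\in E_{w_i}$, then there is a single $a\in E$ such that, for every $i$, $a=p_i(y_i)$ for some translation $p_i$ of type $w_i$.

Use induction on the greatest length of the words. If $k=0$, take any $a\in E$. If some word is empty, then $k=1$ and we take $a=y_1$. Otherwise $E_L$ and $E_R$ are both nonempty. Apply the induction hypothesis to $E_L$ and the words beginning with $L$, with this letter removed, to get $b\in E_L$. Obtain $c\in E_R$ in the same way. By Lemma 1, $a=bc$ lies in $E$, and the claim follows.

Now suppose that for every $g\in E$ the set $D(E,g)$ contains an antichain of $m$ words. We can select a word $w_g$ from each antichain so that the selected words are pairwise incomparable. To do this, select a longest word occurring in the remaining antichains and discard the antichain from which it was taken. Each other antichain contains at most one word comparable with it, since such a word must be its prefix. Delete these words and repeat. No antichain loses more than $m-1$ words before its turn.

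Choose $y_g\in E_{w_g}\setminus H^g_{w_g}$ for each $g\in E$, and let $a\in E$ be given by the claim. Taking $g=a$, we have $a=p(y_a)$ with $p$ of type $w_a$. Since $a\in H^a$, it follows that $y_a\in H^a_{w_a}$, a contradiction. ∎

For each $g\in A$ and each letter $c\in\{L,R\}$ with $H^g_c\ne\varnothing$, choose $g'\in H^g_c$ by Lemma 3 and put $D_{g,c}=D(H^g_c,g')$. There are at most $2m$ sets $D_{g,c}$. Each contains at most $m-1$ words of any given length. Moreover,

$$\text{every nonempty member of }\mathcal X\text{ has the form }H^g\text{ or }H^g_{cw}\text{ with }w\in D_{g,c}.\tag{4}$$

Indeed, write the member with the shortest possible subscript, over all choices of $g$. If this subscript is $cw$ and $w\notin D_{g,c}$, then $H^g_{cw}=H^{g'}_w$, contrary to minimality.

Suppose that $A$ is commutative. Then $E_w$ depends only on $E$ and the length of $w$. If $D_{g,c}$ contains one word of length $t$, it contains all $2^t$ of them, so $t<\log_2m$. By (4),

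$$|\mathcal X|\le1+m+m\lceil\log_2m\rceil\le m(\lceil\log_2m\rceil+2).$$

Lemma 2 now gives the commutative case of Theorem 1.

### Step 4. Long words

For a nonempty word $u$ write $u^\infty=uuu\cdots$. We need the following observation:

$$\text{if }z\text{ is not a prefix of }u^\infty,\text{ then the words }u^tz\ (t\ge0)\text{ are pairwise incomparable.}\tag{5}$$

Indeed, if $u^sz$ is a prefix of $u^tz$ with $s<t$, then $z$ is a prefix of $u^{t-s}z$. By iteration it is a prefix of $u^{j(t-s)}z$ for all $j$, and hence of $u^\infty$.

An *infinite branch* of a set $D$ of words is an infinite word all of whose finite prefixes lie in $D$. Put $\ell=m^2+m$.

**Lemma 4.** *Let $E$ and $g$ be as in Lemma 3, and let $D=D(E,g)$. Every $w\in D$ with $|w|\ge\ell$ is a prefix of an infinite branch $vu^\infty$ of $D$ such that*

$$|vu|\le\ell,\qquad E_{vu^m}=E_{vu^{m+m!}}.\tag{6}$$

*Proof.* Put $F=H^g$, and let $w'$ be the longest prefix of $w$ with $F_{w'}\ne\varnothing$.

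*Case 1: $|w'|\ge m^2$.* Choose $a\in E_{w'}\setminus F_{w'}$ and $b\in F_{w'}$. Choose a translation $p=p_1\circ\dots\circ p_k$ of type $w'$ with $p(b)\in F$. By Lemma 1, $p^{-1}(F)=F_{w'}$ and $p^{-1}(E)=E_{w'}$. Thus $p(a)\in E\setminus F$.

Among the pairs

$$\big(p_{i+1}\circ\dots\circ p_k(a),\ \ p_{i+1}\circ\dots\circ p_k(b)\big),\qquad0\le i\le m^2,$$

two coincide. Hence $p=p'\circ r\circ p''$, where $r$ fixes both $p''(a)$ and $p''(b)$. The three factors have types $v,u,z$, with $u$ nonempty and $|vu|\le m^2$.

For each $t\ge0$, the translation $p'\circ r^t\circ p''$ sends $b$ into $F$ and $a$ into $E\setminus F$. Lemma 1 gives $a\in E_{vu^tz}\setminus F_{vu^tz}$, so $vu^tz\in D$. Therefore $vu^\infty$ is an infinite branch of $D$. By (5), $w'=vuz$ is its prefix.

All the sets $F_{vu^t}$ contain $p''(b)$. So one of $F_{w'L},F_{w'R}$ is nonempty, and hence both are. The maximality of $w'$ forces $w'=w$.

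*Case 2: $|w'|<m^2$.* Choose $a\in E_w$ and a translation $p=p_1\circ\dots\circ p_k$ of type $w$ with $p(a)\in E$. Two of the elements $p_{i+1}\circ\dots\circ p_k(a)$ with $m^2\le i\le\ell$ coincide. Hence $p=p'\circ r\circ p''$, where $r$ fixes $p''(a)$. The factors have types $v,u,z$, with $m^2\le|v|<|vu|\le\ell$.

Now $F_v=\varnothing$, whereas $a\in E_{vu^tz}$ for all $t$. So again all the words $vu^tz$ lie in $D$. By (5), $w$ is a prefix of the infinite branch $vu^\infty$.

In both cases $r$ fixes the element $p''(a)$ of $E_v$. By Lemma 1, $E_{vu^t}=(r^t)^{-1}(E_v)$ for all $t$. Every map $r$ of an $m$-element set into itself satisfies $r^m=r^{m+m!}$, and (6) follows. ∎

### Step 5. A splitting family of polynomial size

Lemma 4 does not give a polynomial bound on the period of the sets $E_{vu^t}$. We shall express these sets as intersections of a small number of other sets.

Call a member of $\mathcal X$ *short* if it is $\varnothing$, some $H^g$, or some $H^g_{cw}$ with $w\in D_{g,c}$ and $|w|<m\ell$. There are at most $1+m+2m^2(m-1)\ell$ short members.

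Each $D_{g,c}$ has at most $m-1$ infinite branches. For each branch that can be written as $vu^\infty$ with (6) holding for $E=H^g_c$, fix one such pair $(v,u)$. Let $W$ be the set of all cyclic shifts of the chosen words $u$. Then $|W|\le2m(m-1)\ell$. For $u\in W$ put

$$\mathcal X(u)=\{X\in\mathcal X:\ X\ne\varnothing,\ X_{u^{m!}}=X\}.$$

*Every member $X$ of $\mathcal X$ that is not short lies in one of these families.* By (4), $X=H^g_{cw}$ with $w\in D_{g,c}$ and $|w|\ge m\ell$. By Lemma 4, $w=vu^tu'$ for a chosen pair $(v,u)$, where $t\ge m$ and $u=u'u''$. Then (6) gives

$$X_{(u''u')^{m!}}=H^g_{cvu^{t+m!}u'}=X,$$

so $X\in\mathcal X(u''u')$.

Call $X,X'\in\mathcal X(u)$ *equivalent* if $X_z=X'_z$ for every word $z$ that is not a prefix of $u^\infty$.

*Each $\mathcal X(u)$ has at most $m$ equivalence classes.* It suffices to show that $X$ and $X'$ are equivalent whenever Lemma 3 supplies the same element $g$ for both. Suppose that $z$ is not a prefix of $u^\infty$. By (5), some word $w=u^{t\cdot m!}z$ lies outside $D(X,g)\cup D(X',g)$. Hence

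$$X_z=X_w=H^g_w=X'_w=X'_z.$$

For each $u\in W$, each equivalence class $\mathcal C$ of $\mathcal X(u)$ and each $a\in A$, define the up-set

$$B(\mathcal C,a)=\bigcup\{X\in\mathcal C:\ a\notin X\}.$$

Let $\mathcal B$ consist of these sets and the short members of $\mathcal X$. Then

$$|\mathcal B|\le1+m+2m^2(m-1)\ell+2m^3(m-1)\ell\le2m^6+2m^5\le3m^6.$$

Let $V$ be the union of any subfamily of a class $\mathcal C$. For each $a\notin V$, the set $B(\mathcal C,a)$ contains $V$ and omits $a$. Therefore

$$V=\bigcap_{a\notin V}B(\mathcal C,a).\tag{7}$$

In particular, every member of $\mathcal X$ is an intersection of members of $\mathcal B$. Together with Lemma 1, this verifies the second splitting condition for the short members. The first condition holds because $H^g\in\mathcal B$.

It remains to check a nonempty set $B=B(\mathcal C,a)$, where $\mathcal C$ is a class of $\mathcal X(u)$. By symmetry assume that $u=Lu'$. The word $R$ is not a prefix of $u^\infty$, so all $X\in\mathcal C$ have the same set $X_R=Y\in\mathcal X$.

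The sets $X_L$ with $X\in\mathcal C$ are nonempty and belong to $\mathcal X(u'L)$. They are equivalent there: if $z$ is not a prefix of $(u'L)^\infty$, then $Lz$ is not a prefix of $u^\infty$. By (7), the set

$$V=\bigcup\{X_L:\ X\in\mathcal C,\ a\notin X\}$$

is an intersection of members of $\mathcal B$. By Lemma 1, $xy\in B$ if and only if $x\in V$ and $y\in Y$.

Thus $\mathcal B$ is splitting. Lemma 2 completes the proof of Theorem 1.

### Step 6. The groupoids $C_q$

The $q$ singletons $\{i\}$, $i\in\mathbb Z_q$, form a splitting family, since $ab=i$ if and only if $a=b=i+1$. Lemma 2 gives an ordered representation of arity $\beta(q)$.

Suppose that the unordered groupoid $C_q$ has a representation $P$ of arity $n<\beta(q)$, with the operation given by $\Phi,\Psi$. Since $\binom{q-1}{2}\ge q$, we have $\beta(q)\le q$, and so $n<q$. Put

$$E(\xi)=\{a:\xi\in P(a)\},\qquad X(\xi)=\bigcap_{f\in\Phi}E(\xi f),\qquad Y(\xi)=\bigcap_{f\in\Psi}E(\xi f).$$

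Then $ab\in E(\xi)$ if and only if $a\in X(\xi)$ and $b\in Y(\xi)$.

Call $\xi$ *full* if $E(\xi)=C_q$. If $\theta\in E(\xi)$, the equalities $a\theta=\theta a=\theta$ give $X(\xi)=Y(\xi)=C_q$. In this case $\xi$ is full, and so is $\xi f$ for every $f\in\Phi$. If $E(\xi)$ contains distinct $i,j\in\mathbb Z_q$, it contains $(i+1)\cdot(j+1)=\theta$. Thus $E(\xi)$ is always $\varnothing$, $C_q$ or a singleton $\{i\}\subseteq\mathbb Z_q$. In the last case we say that $\xi$ has *label* $i$.

If $\xi$ has label $i$, then $X(\xi)=\{i+1\}$. Hence each $\xi f$ with $f\in\Phi$ is full or has label $i+1$, and at least one has label $i+1$.

Labelled tuples exist because $P$ is injective, and only finitely many tuples are reachable from any given one. So there are a labelled tuple $\xi$ and maps $f_1,\dots,f_N\in\Phi$, $N\ge1$, such that $e=f_1\circ\dots\circ f_N$ satisfies $\xi e=\xi$. Repeating the sequence, we may assume that $e$ is idempotent.

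A sequence of maps from $\Phi$ leading from $\xi$ back to $\xi$ cannot pass through a full tuple. Therefore

$$\text{if a composition of }k\text{ maps from }\Phi\text{ equals }e,\text{ then }q\mid k.\tag{8}$$

In particular, $q\mid N$. Let $I$ be the image of $e$, and let $s=|I|$. For $0\le i<q$ define maps into $I$ and from $I$, respectively:

$$g_i=e\circ f_1\circ\dots\circ f_i,\qquad h_i=(f_{i+1}\circ\dots\circ f_N)|_I.$$

We claim that $g_i\circ h_j$ is a permutation of $I$ if and only if $i=j$. For $i=j$ it is the identity. Conversely, suppose that it is a permutation of order $d$. The map $g_i\circ h_j\circ e$ is a composition of $3N+i-j$ maps from $\Phi$, and its $d$-th power is $e$. By (8), $q\mid d(i-j)$. Since $d\mid s!$ and $s<q$, we get $i=j$.

We finish with the exterior algebra argument that Lovász used for hypergraph forests [10]. Let $G_i$ and $K_j$ be the $0$–$1$ matrices of $g_i$ and $h_j$, of sizes $s\times n$ and $n\times s$, with one $1$ in each column. By the claim, $\det(G_iK_j)\ne0$ exactly when $i=j$.

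Let $\gamma_i\in\Lambda^s\mathbb Q^n$ be the exterior product of the rows of $G_i$. By the Cauchy–Binet formula, $\det(G_iK_j)$ is the value at $\gamma_i$ of a linear functional depending only on $j$. Hence $\gamma_0,\dots,\gamma_{q-1}$ are linearly independent.

The rows of $G_i$ add up to $\mathbf 1=(1,\dots,1)$. So every $\gamma_i$ lies in $\mathbf 1\wedge\Lambda^{s-1}\mathbb Q^n$, a space of dimension $\binom{n-1}{s-1}$. Thus

$$q\le\binom{n-1}{s-1}\le\binom{n-1}{\lfloor(n-1)/2\rfloor},$$

contrary to $n<\beta(q)$. Theorem 2 is proved.

### Step 7. Semigroups

Both $(\rho\,\omega\,\sigma)\,\omega\,\tau$ and $\rho\,\omega\,(\sigma\,\omega\,\tau)$ consist of the triples $(x,y,z)$ with $(x,y,y)\in\rho$, $(y,y,y)\in\sigma$ and $(y,y,z)\in\tau$. So $\omega$ is associative. In view of Step 1, the equivalence in Theorem 3 will follow once we represent an ordered semigroup $A$ satisfying (2).

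Fix $g\in A$ and put $E=H^g$, $X=E_L$, $Y=E_R$ and

$$M=\{b:\ abc\in E\text{ for some }a,c\in A\}.$$

These four sets are up-sets, and

$$\begin{aligned}
ab\in E&\iff a\in X,\ b\in Y,&\qquad ab\in X&\iff a\in X,\ b\in M,\\
ab\in Y&\iff a\in M,\ b\in Y,&\qquad ab\in M&\iff a\in M,\ b\in M.
\end{aligned}\tag{9}$$

The implications from left to right follow from the definitions and associativity. For $E$, the converse is (2). If $a\in X$ and $b\in M$, then $bc\in Y$ for some $c$, so $abc\in E$ and $ab\in X$. The case of $Y$ is dual. If $a,b\in M$, then $ca\in X$ and $bd\in Y$ for some $c,d$, so $cabd\in E$ and $ab\in M$.

Let $U=A\times\{0,1,2\}$ and write $g_i$ for $(g,i)$. Define $P(a)$ by including, for each $g$ and its sets $E,X,Y,M$, the following triples:

$$\begin{aligned}
(g_0,g_1,g_2)&\ \text{ if }a\in E,&\qquad(g_0,g_1,g_1)&\ \text{ if }a\in X,\\
(g_1,g_1,g_2)&\ \text{ if }a\in Y,&\qquad(g_1,g_1,g_1)&\ \text{ if }a\in M.
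\end{aligned}$$

Every triple in $P(a)\,\omega\,P(b)$ has one of these four forms. Hence (9) gives $P(a)\,\omega\,P(b)=P(ab)$. The map $P$ is monotone. If $P(a)\subseteq P(b)$, then the triple $(a_0,a_1,a_2)$ shows that $a\le b$. So $P$ is a representation.

An unordered conjunctive semigroup inherits an order from any of its representations, and therefore also has arity at most 3.

Now let $A=\{0,1\}^2$ with $(i,j)(k,l)=(i,l)$. With equality as the order it satisfies (2), so it is conjunctive. Its arity is not 1, because the only conjunctive operation on unary relations is intersection. Suppose that it has a representation $P$ by binary relations.

On pairs $(x,x)$ every conjunctive operation acts as intersection. Since $aba=a$, all the relations $P(a)$ contain the same pairs $(x,x)$. If $\Phi$ contained only constant maps, then $ab$ would not depend on $a$, which is false. So $\Phi$ contains the identity or the transposition.

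In the first case $P(ab)\subseteq P(a)$. In the second case $P(ab)\subseteq P(a)^{-1}$, and $aa=a$ makes $P(a)$ symmetric, so again $P(ab)\subseteq P(a)$. Dually, $P(ab)\subseteq P(b)$. Thus

$$P(a)=P(aba)\subseteq P(ab)\subseteq P(b)$$

for all $a,b$, contrary to injectivity. Theorem 3 is proved.

### The corollaries

*Proof of Corollary 1.* A representation induces an order satisfying (3), so the upper bounds follow from Theorem 1. For $m\ge9$, Bertrand's postulate gives a prime $q\ge5$ with $m/2\le q\le m-1$. By Theorem 2, the commutative groupoid $C_q$ has arity $\beta(q)\ge1+\log_2q\ge\log_2m$. ∎

*Proof of Corollary 2.* If $A$ is conjunctive, the sets $H^g$ of the induced order are rectangular and separate its elements.

Conversely, suppose that rectangular sets separate the elements. Let $[a]$ be the least rectangular set containing $a$, and put $a\le b$ if $b\in[a]$. This is a partial order. It is compatible with multiplication, because for every translation $p$ the set $p^{-1}([p(a)])$ is rectangular and contains $a$. Since $H^a=[a]$, Theorem 1 applies. The one-element case is trivial.

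There are at most $m^3$ triples $(p(ab),p(cd),p(ad))$, where $m=|A|$. They are found by closing the set of triples $(ab,cd,ad)$ under elementary translations. To compute $[a]$, start from $\{a\}$ and add the third entry of a triple whenever its first two entries are present. Finally, check that the sets $[a]$ are distinct. All of this takes polynomial time. ∎

*Proof of Corollary 3.* By Theorem 3, it suffices to find the identities of $\omega$. For $k\ge2$, the product of $\rho_1,\dots,\rho_k$ contains $(x,y,z)$ if and only if

$$(x,y,y)\in\rho_1,\qquad(y,y,y)\in\rho_i\ \ (1<i<k),\qquad(y,y,z)\in\rho_k.$$

So both stated identities hold.

Now take any identity of $\omega$ and let $U=\{0,1,2\}$. Assign to one variable the complement of one of the triples $(0,1,2)$, $(0,1,1)$, $(1,1,2)$, $(1,1,1)$. Assign $U^3$ to the other variables, and test whether the two sides contain $(0,1,2)$. These tests show that either both sides are the same single variable, or both have length at least two and have the same first letter, last letter and set of inner letters. The two stated identities allow inner letters to be permuted and repeated, so they imply every such identity. ∎

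## Conclusion

When the operation and the arity are allowed to vary, quasi-identity (2) is the only restriction on ordered semigroups of relations with a conjunctive operation, and arity 3 is sufficient and in general necessary. For finite ordered groupoids the restriction is the series (3), and the worst-case arity grows as the logarithm of the number of elements.

The coefficient of $\log_2m$ is 1 for commutative groupoids. For arbitrary groupoids we have only the bounds 1 and 6, and it remains open whether $\nu(m)/\log_2m$ tends to 1.
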